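# When Does a Boosting Stage End? Traps and Safe Boosting Functions in Multi-agent Coverage Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting functions move a team of agents away from a local optimum by replacing their gradients with boosted ones until the latter vanish. We ask which boosting functions can be trusted to reach that point in coverage control, and give an exact answer for those that reweight each location according to its detection probabilities and favor less covered locations. When all agents boost together, the safe functions are the marginal contributions to a function of the joint detection probability, plus a term that ignores the neighbors. When boosting agents coexist with normal ones, that function must be affine. Every other choice admits a *trap*: in an obstacle-free square, there is a set of configurations that contains a local optimum, contains no boosted equilibrium, and cannot be left with small nonnegative step sizes, however they are coordinated. The variable step size rule previously proposed to guarantee convergence is trapped as well. Two agents suffice for the published $P$-, $\Phi$- and V-Boosting families. We also give safe replacements for these families.

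## I. Introduction

In coverage control, a team of sensing agents seeks positions that maximize the probability of detecting random events. The objective is non-convex, so distributed gradient ascent generally stops at a local optimum. *Boosting* is a deterministic way to continue the search: an agent follows a modified gradient until it vanishes, and then returns to the true gradient. The usefulness of such a stage depends on (i) whether it moves the agent, (ii) whether it leads to a better optimum, and (iii) whether it ends at all. This paper determines which boosting functions have the third property.

### A. Literature Review

The coverage model used here is due to Zhong and Cassandras [3]. Boosting functions were introduced by Sun, Cassandras and Gokbayrak [2] and developed in distributed form by Welikala and Cassandras [1]. Other work on this model bounds the quality of greedy placements through submodularity [4], [5], which does not bear on the termination of boosting.

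Agents with different local objectives play a game. Marginal contribution utilities make it a potential game [6], [7]. Without a potential, gradient play may cycle [8], and specially built games defeat broad classes of algorithms [9]. Persistent rotation caused by non-reciprocal interactions is also familiar in physics [10].

The results closest in spirit to ours show that a potential is *necessary* if a utility rule is to guarantee pure Nash equilibria. Such results are known for network design [11], for weighted congestion games [12], and for general distribution rules, by Gopalakrishnan, Marden and Wierman [13]. They do not answer our question, for two reasons. First, their counterexamples rely on the freedom to design resources and action sets, whereas a coverage agent can only translate a fixed sensing disc. Second, a boosting stage ends at any stationary point, whether or not it is a Nash equilibrium.

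### B. Background work

In the centralized boosting scheme (CBS) of [2], all agents boost at once. In the distributed boosting scheme (DBS) of [1], each agent switches on its own, so boosting and normal agents coexist. Theorem 2 of [1] asserts that a particular variable step size rule drives all normal and boosted gradients to zero, with no condition on the boosting function. We show that this assertion fails and that a condition on the boosting function is needed.

### C. Contributions

We identify a *reciprocity* identity between two agents and show that any violation of it produces a trap (Theorem 1). The construction uses no obstacles and works with the given sensing function. Only the event density is designed.

We then solve the identity, which yields all safe boosting functions for the CBS and for the DBS (Theorem 2). Sufficiency is the standard potential argument; the new content is necessity. Finally, we apply the classification to the published families and propose safe alternatives.

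### D. Organization

Section II sets up the model and defines traps. Section III constructs them and proves the classification. Section IV treats specific boosting function families, and Section V concludes.

## II. Problem formulation

Consider $N\ge2$ identical agents at $\mathbf s=(s_1,\dots,s_N)$ in a planar polygonal mission space, possibly with obstacles, with an integrable event density $R\ge0$. The visibility region $V_i$ consists of the points in line of sight of $s_i$ within distance $\delta$. The closed neighborhood $\bar B_i$ consists of the agents whose regions meet $V_i$.

The sensing function $p:(0,\delta]\to(0,1)$ is fixed and smooth ($C^\infty$), with $p'<0$. An example is $p(r)=p_0e^{-\lambda r}$. We write $p_\delta=p(\delta)>0$ and $I=p((0,\delta])$, and set $p(r)=0$ for $r>\delta$. Let $p_i(x)=p(\|x-s_i\|)$ on $V_i$ and $p_i(x)=0$ elsewhere. Define

$$\Phi_i=\prod_{j\ne i}(1-p_j),\qquad P=1-(1-p_i)\Phi_i .$$

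The global and local objectives are

$$H=\int R\,P\,dx,\qquad H_i=\int_{V_i}R\,p_i\Phi_i\,dx,$$

and the normal gradient is $d_i=\nabla_iH_i=\nabla_iH$.

Let $\mathcal S_n$ be the set of products of at most $n$ factors $1-p$ with $p\in I$, so that $\mathcal S_0=\{1\}$. Then $\mathcal S=\bigcup_n\mathcal S_n$ is the set of possible values of $\Phi_i$.

### A. Boosting functions as modes

A *mode* is a bounded smooth function $U:I\times(0,1]\to\mathbb R$. An agent in mode $U$ has the auxiliary objective and boosted gradient

$$\hat H_i=\int_{V_i}R\,U(p_i,\Phi_i)\,dx,\qquad \hat d_i=\nabla_i\hat H_i .$$

The *normal mode* is $U=p\Phi$, for which $\hat d_i=d_i$.

Put $r_i=\|x-s_i\|$ and $u_i=(x-s_i)/r_i$. For agents at distinct positions in a convex, obstacle-free mission space, Leibniz's rule gives

$$\hat d_i=-\int_{V_i}R\,U_p(p_i,\Phi_i)\,p'(r_i)\,u_i\,dx+\int_{r_i=\delta}R\,U(p_\delta,\Phi_i)\,u_i\,dl ,$$

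where subscripts on $U$ denote partial derivatives. Hence multiplying the interior weight of $d_i$ by $\alpha_1(p,\Phi)$ and its arc weight by $\alpha_3(\Phi)$, as in [1], is the same as using the mode

$$U(p,\Phi)=\alpha_3(\Phi)\,p_\delta\Phi+\Phi\int_{p_\delta}^{p}\alpha_1(t,\Phi)\,dt. \tag{1}$$

In such a space, $\Phi$-Boosting, $P$-Boosting and V-Boosting have $\alpha_3=1$ and, respectively,

$$\alpha_1=\kappa\Phi^\gamma,\qquad \alpha_1=\kappa P^{-\gamma},\qquad \alpha_1=\kappa\Phi^\gamma(1-p), \tag{2}$$

where $\kappa,\gamma>0$ and $P=1-(1-p)\Phi$. When obstacles are present, a mode also places the weight $RU$ on the shadow edges of $V_i$.

**Assumption 1.** Every mode satisfies $U(p_\delta,1)>0$, $U_\Phi(p_\delta,\cdot)>0$ and $U_{p\Phi}>0$.

Thus a lone agent is attracted by events at the edge of its range, and any point attracts more strongly when the neighbors cover it less. The normal mode and the families (2) satisfy this assumption, which is in force throughout.

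### B. Convergence criteria

While the modes are fixed, the agents update by

$$s_{i,k+1}=s_{i,k}+\beta_{i,k}\hat d_{i,k}. \tag{3}$$

With $W=\sum_jH_j$, the variable step size rule of [1] reads

$$\beta_{i,k}=\frac{\hat d_{i,k}^{\,T}\nabla_iW(\mathbf s_k)}{K_i\|\hat d_{i,k}\|^2},\qquad K_i=\sum_{j\in\bar B_i}K_{1j}. \tag{4}$$

Here $K_{1j}>0$ is a Lipschitz constant of $\nabla H_j$, and an agent with $\hat d_{i,k}=0$ does not move. These step sizes may be negative.

**Definition 1.** A *trap* is a nonempty compact set $\mathcal K$ of configurations, near which all $\hat H_i$ are $C^1$, such that:

1. $\hat{\mathbf d}=(\hat d_1,\dots,\hat d_N)$ has no zero in $\mathcal K$;
2. for some $\bar\beta>0$, every update (3) with all $\beta_{i,k}\in[0,\bar\beta]$ maps $\mathcal K$ into itself.

The step sizes may differ between agents, may be zero, and may use global information and the entire past. In a trap, $\|\hat{\mathbf d}\|$ is bounded away from zero, so a sufficiently small stopping tolerance is never met by all agents together.

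**Definition 2.** A mode $U$ is *CBS-safe* if, for every $N$, mission space and density, there is no trap when all agents use $U$. It is *DBS-safe* if the same holds for every assignment of $U$ and the normal mode to the agents.

## III. Convergence analysis through reciprocity

Let agent $i$ use mode $U^i$. We call agents 1 and 2 *reciprocal* if there is a constant $c>0$ such that

$$U^1\big(p_1,(1-p_2)b\big)-U^1(p_1,b)=c\,\big[U^2\big(p_2,(1-p_1)b\big)-U^2(p_2,b)\big] \tag{5}$$

for all $p_1,p_2\in I$ and $b\in\mathcal S_{N-2}$. In words, the losses that the two agents cause each other by sharing a point are in a fixed ratio, whatever the probability $b$ that the remaining agents miss that point.

When (5) fails, we will confine each of the two agents to a small ellipse, on which they chase each other. Shared events drive the chase (Section III-A). Events at the edge of a single agent's range provide the confinement (Section III-B).

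### A. Coupling between two agents

Let $f$ be smooth on $(0,\delta]$ and constant on $(\delta,\infty)$. Put $\mathsf Df(r)=f'(r)$ for $r<\delta$ and $\mathsf Df(\delta)=f(\delta^+)-f(\delta)$. The distributional derivative of $f$ is then $(\mathsf Df)\,m$, where $m$ is Lebesgue measure on $(0,\delta)$ plus a unit mass at $\delta$.

The value to agent 1 of a point at distances $r_1,r_2$ from the two agents is

$$v_1(r_1,r_2,b)=U^1\big(p(r_1),\,b(1-p(r_2))\big)\quad\text{for } r_1\le\delta,$$

and $v_1=0$ for $r_1>\delta$. Define $v_2$ from $U^2$ by exchanging the roles of $r_1$ and $r_2$. Let $\sigma_i=\mathsf D_{r_1}\mathsf D_{r_2}v_i$; the two operators commute.

**Lemma 1.** The functions $\sigma_1,\sigma_2$ are negative, and so are both sides of (5). If $\rho=\sigma_1/\sigma_2$ is constant on $(0,\delta]^2\times\mathcal S_{N-2}$, then agents 1 and 2 are reciprocal.

*Proof:* We have $-\mathsf D_{r_1}v_1=g\big(b(1-p(r_2))\big)$, where

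$$g(\Phi)=\begin{cases}-p'(r_1)\,U^1_p(p(r_1),\Phi),& r_1<\delta,\\ U^1(p_\delta,\Phi),& r_1=\delta.\end{cases}$$

Assumption 1 gives $g'>0$. The function $b(1-p(r_2))$ has a positive derivative on $(0,\delta)$ and a positive jump at $\delta$. Hence $\sigma_1<0$, and likewise $\sigma_2<0$.

Integrating $\sigma_1$ and $\sigma_2$ against $m\otimes m$ over $[r_1,\delta]\times[r_2,\delta]$ gives, respectively, the left side of (5) and the bracket on its right, with $p_l=p(r_l)$. The remaining claims follow. ∎

**Lemma 2.** Suppose agents 1 and 2 are not reciprocal. Then there are distinct points $\mathbf a=(a_1,\dots,a_N)$ on the horizontal axis and a smooth compactly supported density $R^0\ge0$ with the following properties in the obstacle-free plane. The functions $H,H_i,\hat H_i$ are smooth near $\mathbf a$. The $2\times2$ matrices

$$J_i=\nabla_1\nabla_2^T\hat H_i(\mathbf a),\qquad i=1,2,$$

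are not proportional, and $\det J_1\det J_2>0$.

*Proof: Step 1: two points with different ratios.* Let $\rho_0=\rho(\delta,\delta,1)$. By Lemma 1, some triple $(r_1,r_2,b)$ has $\rho\ne\rho_0$. Choose one with $r_1,r_2<\delta$ if possible (Case A), and any one otherwise (Case B).

Write $b=\prod_{k=3}^n(1-p(r_k))$ with $2\le n\le N$. The ratio $\rho$ is continuous in $b$ and in those of $r_1,r_2$ that are below $\delta$. We may therefore assume that $r_3,\dots,r_n$ are below $\delta$ and differ from each other and from $r_1,r_2$. In Case A we may also assume $r_1\ne r_2$.

Take $x=(0,x_0)$ with $0<x_0<\min_kr_k$, and set

$$a_k=\Big(\pm\sqrt{r_k^2-x_0^2},\ 0\Big),\qquad k\le n.$$

The sign is minus for $k=1$ and plus for $k\ge3$. For $k=2$ it is minus in Case A and plus in Case B. Place any remaining agents on the axis, far from these points and from each other.

Every point sensed by agents 1 and 2 now determines a triple: its distances to them, and $b=\prod_{k\ge3}(1-p_k)$. The ratio at $x$ differs from $\rho_0$. We find a second point $x'$ in the open upper half-plane with ratio $\rho_0$.

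- In Case A, let $x'$ be the upper intersection of the circles of radius $\delta$ about $a_1$ and $a_2$. All other agents lie on the axis outside $[a_1,a_2]$, so they are farther than $\delta$ from $x'$. Its triple is $(\delta,\delta,1)$.
- In Case B, every point of the open upper half-plane that is interior to both sensing discs has ratio $\rho_0$. Take one that lies on no sensing circle.

Neither point lies on the sensing circle of an agent $k\ge3$, and one of them is interior to both discs. Moving that point slightly keeps the ratios different and makes the line $xx'$ miss $a_1$ and $a_2$.

*Step 2: the effect of a small bump.* Let $R$ be smooth and supported close to $x$ or to $x'$. For $\mathbf s$ near $\mathbf a$, use the distances $(r_1,r_2)$ to $s_1,s_2$ as coordinates there, and let $\tilde R$ be $R$ times the Jacobian factor. All integrands now have their discontinuities on the fixed lines $r_1=\delta$ and $r_2=\delta$, and depend smoothly on $\mathbf s$. Hence all the objectives are smooth near $\mathbf a$. Moreover,

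$$J_i=\iint\tilde R\;\sigma_i\big(r_1,r_2,b(r_1,r_2)\big)\,u_1u_2^T\,dm(r_1)\,dm(r_2). \tag{6}$$

To see this, mollify $v_i$ in its first two arguments. The chain rule then gives $J_i=\int R\,(\partial_{r_1}\partial_{r_2}v_i)\,u_1u_2^T\,dx$, with the derivatives taken at fixed $b$. As the mollification is removed, the right side tends to (6). The left side tends to the true $J_i$, because in the coordinates $(r_1,r_2)$ derivatives in $\mathbf s$ fall only on $\tilde R$ and $b$.

Now take $\tilde R=\chi_1(r_1)\chi_2(r_2)$ at $\mathbf s=\mathbf a$, where $\chi_l$ is a narrow nonnegative bump at the $l$th coordinate of the chosen point. Give $\chi_l$ integral one if that coordinate is below $\delta$, and require $\chi_l\le\chi_l(\delta)=1$ otherwise. As the widths shrink, (6) tends to the value of $\sigma_iu_1u_2^T$ at the point.

*Step 3: two bumps.* Let $R^0$ be the sum of such bumps at $x$ and $x'$. Then $J_i$ is arbitrarily close to

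$$[\,u_1(x)\ \ u_1(x')\,]\ \operatorname{diag}\big(\sigma_i(x),\sigma_i(x')\big)\ [\,u_2(x)\ \ u_2(x')\,]^T .$$

The outer factors are invertible and do not depend on $i$. The two diagonal matrices have negative entries and are not proportional. The required properties are open conditions, so they hold for narrow enough bumps. ∎

Write $y^\perp$ for the rotation of $y$ by $\pi/2$, and $y\wedge w=y^\perp\cdot w$.

**Lemma 3.** For $J_1,J_2$ as in Lemma 2, there are invertible matrices $L_1,L_2$ such that $A_1=L_1^TJ_1L_2$ and $A_2=L_2^TJ_2^TL_1$ satisfy

$$y\wedge A_1A_2\,y>0\qquad\text{for all } y\ne0. \tag{7}$$

*Proof:* Since $J_1^{-1}J_2$ is not scalar, there is a $w$ with $J_1w$ and $J_2w$ linearly independent. For $S_1=vv^T$ and $S_2=ww^T$,

$$\operatorname{tr}(S_1J_1S_2J_2^T)=(v^TJ_1w)(v^TJ_2w),$$

which takes both signs as $v$ varies. By continuity, the trace also takes both signs on the connected set of pairs of positive definite matrices. It therefore vanishes at some such pair $(S_1,S_2)$.

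Factor $S_i=L_iL_i^T$. Then $A_1A_2$ has trace zero and positive determinant, hence no real eigenvector. So $y\wedge A_1A_2y$ has constant sign. Multiplying $L_1$ on the right by a reflection reverses that sign if necessary. ∎

### B. Shaping the objective of a single agent

Fix $\mathbf a$ from Lemma 2 and a closed disc $Z$ centered at the origin. Write $s_j=a_j+\varepsilon z_j$ with $z_j\in Z$. The next lemma shows that, at this scale, the arc term can produce the gradient of any polynomial.

**Lemma 4.** For every agent $i$ and every polynomial $Q$ on $\mathbb R^2$, there are smooth densities $R_{i,\varepsilon}[Q]\ge0$ with the following properties for small $\varepsilon>0$.

1. No other agent senses their support.
2. In any mode $U$, they contribute to $\hat H_i$ a function $T_U(\varepsilon,z_i)$ that extends smoothly to $\varepsilon=0$, with
$$\nabla_zT_U(0,z)=U(p_\delta,1)\,\nabla Q(z)\qquad\text{on } Z.$$

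*Proof:* If a unit vector $e$ is close to vertical, both points $a_i\pm\delta e$ are farther than $\delta$ from every other $a_j$. Choose $\deg Q+1$ pairwise non-parallel vectors $e_k$ of this kind. By the classical Vandermonde argument [14], $Q(z)=\sum_kq_k(e_k\cdot z)$ for univariate polynomials $q_k$. For any $M$,

$$\nabla Q(z)=\sum_k\Big[\big(q_k'(e_k\cdot z)+M\big)e_k+M(-e_k)\Big].$$

Take $M$ large. By linearity, it then suffices to realize the field $\phi(e\cdot z)\,e$, where $e=\pm e_k$ and $\phi\ge0$ is smooth with compact support.

Let $\psi(\xi)=\phi(e\cdot\xi)\chi(e^\perp\cdot\xi)$, where $\chi\ge0$ is a smooth bump of integral one. Give the point $a_i+\delta e+\varepsilon\xi$ the density $\varepsilon^{-2}\psi(\xi)$. For small $\varepsilon$, only agent $i$ can sense it. With $\zeta=\xi-z$, the distance of this point from $a_i+\varepsilon z$ is $\delta+\varepsilon\tau$, where

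$$\tau(\varepsilon,\zeta)=\frac{2\delta\,e\cdot\zeta+\varepsilon\|\zeta\|^2}{\delta+\|\delta e+\varepsilon\zeta\|},\qquad \tau(0,\zeta)=e\cdot\zeta .$$

Therefore

$$T_U(\varepsilon,z)=\int_{\tau\le0}\psi(z+\zeta)\,U\big(p(\delta+\varepsilon\tau),1\big)\,d\zeta .$$

On the bounded set that matters, $\zeta\mapsto(\tau,e^\perp\cdot\zeta)$ is a diffeomorphism depending smoothly on small $\varepsilon\ge0$. In these coordinates the domain of integration is fixed, so $T_U$ is smooth up to $\varepsilon=0$. Finally, $T_U(0,z)=U(p_\delta,1)\int_{-\infty}^{e\cdot z}\phi$, which has the required gradient. ∎

### C. Existence of traps

**Theorem 1.** Suppose agents 1 and 2 are not reciprocal. Then some obstacle-free square with a smooth event density has a trap $\mathcal K$ whose interior contains a local maximizer $\mathbf s^0$ of $H$. Moreover:

(a) The run from $\mathbf s^0$ with the step sizes (4) stays in $\mathcal K$, for any Lipschitz constants $K_{1j}$ valid on $\mathcal K$.

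(b) Suppose agent 2 is in the normal mode, and fix $\theta>0$. The density and $\bar\beta$ can be chosen so that $\|\hat d_{1,k}\|$ stays above a positive constant along every run from $\mathbf s^0$ with all $\beta_{i,k}\in[0,\bar\beta]$ and $\beta_{2,k}\ge\theta\beta_{1,k}$.

Part (b) addresses the DBS, where an agent stops boosting as soon as its *own* boosted gradient is small. A lone boosting agent among normal ones may never reach that point.

*Proof:* Take $\mathbf a,R^0,L_1,L_2$ from Lemmas 2 and 3, and a square that contains the support of $R^0$ and the discs of radius $2\delta$ about the $a_i$. Write $\mathbf s=\mathbf a+\varepsilon\mathbf z$, and $y_i=L_i^{-1}z_i$ for $i=1,2$. Define

$$\varphi_i(z_i)=(\|y_i\|^2-1)^2\ \ (i=1,2),\qquad \varphi_i(z_i)=\|z_i\|^2\ \ (i\ge3),$$

$$\mathcal K=\{\mathbf a+\varepsilon\mathbf z:\ \varphi_i(z_i)\le\eta^2\text{ for all } i\},\qquad 0<\eta\le\tfrac12 .$$

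This set is a product of two elliptic annuli and $N-2$ discs. Let $Z$ contain all the sets $\{\varphi_i\le1\}$.

We fix, in this order, a small $\mu$ (used only in Step 5), a small $\eta$, a large $\Lambda$, a small $\varepsilon$ and a small $\bar\beta$. The constants $C,c_1,c_2$ below, and those implicit in $O(\eta)$ and $O(\sqrt\eta)$, do not depend on these five parameters.

*Step 1: the density.* Let $\omega_i=U^i(p_\delta,1)>0$. For polynomials $Q_i,\tilde Q_i$ to be chosen, put

$$R=R^0+\sum_i\omega_i^{-1}\big(\varepsilon R_{i,\varepsilon}[Q_i]+\varepsilon^2R_{i,\varepsilon}[\tilde Q_i]\big).$$

All objectives are linear in $R$. The contribution of $R^0$ to $\hat d_i$ is $\hat d_i^{\,0}+\varepsilon\sum_jM_{ij}z_j+O(\varepsilon^2)$, where $M_{ii}$ is symmetric, $M_{12}=J_1$ and $M_{21}=J_2^T$. Since $\nabla_{s_i}=\varepsilon^{-1}\nabla_{z_i}$, Lemma 4 gives

$$\hat d_i=\hat d_i^{\,0}+\nabla Q_i(z_i)+\varepsilon\Big(\sum_jM_{ij}z_j+\nabla E_i(z_i)+\nabla\tilde Q_i(z_i)\Big)+O(\varepsilon^2).$$

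Here $E_i=\omega_i^{-1}\partial_\varepsilon T_{U^i}(0,\cdot)$ is the smooth first-order error of $R_{i,\varepsilon}[Q_i]$.

Choose $Q_i=-\Lambda\varphi_i-\hat d_i^{\,0}\cdot z$. Then use polynomial approximation in $C^1(Z)$ to choose $\tilde Q_i$ with $\|\nabla\tilde Q_i+\nabla E_i+M_{ii}z\|\le\eta$. For small $\varepsilon$,

$$\Big\|\hat d_i+\Lambda\nabla\varphi_i(z_i)-\varepsilon\sum_{j\ne i}M_{ij}z_j\Big\|\le2\eta\varepsilon . \tag{8}$$

Each added density is sensed by one agent only, so it contributes equally to $H$ and to $W$. Let $\varphi=\sum_i(p_\delta/\omega_i)\varphi_i$. Lemma 4, applied to the normal mode, gives numbers $H_0,W_0$ such that on $\mathcal K$, for small $\varepsilon$,

$$|H-H_0+\varepsilon\Lambda\varphi|\le C\varepsilon,\qquad |W-W_0+\varepsilon\Lambda\varphi|\le C\varepsilon . \tag{9}$$

*Step 2: invariance.* On the compact part of $\mathcal K$ where $\varphi_i\ge\eta^2/2$, we have $\nabla\varphi_i\ne0$. By (8), $\nabla\varphi_i\cdot\hat d_i<0$ there once $\varepsilon$ is small. For small $\bar\beta$, a step from this part does not increase $\varphi_i$, and a step from the rest of $\mathcal K$ leaves $\varphi_i\le\eta^2$. Each $\varphi_i$ depends only on the position of agent $i$, so $\mathcal K$ is invariant for all step sizes in $[0,\bar\beta]$.

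*Step 3: no boosted equilibrium.* For $i=1,2$, the vector $t_i=L_iy_i^\perp$ is orthogonal to $\nabla\varphi_i$. Since $\|z_j\|\le\eta$ for $j\ge3$, (8) gives

$$t_i\cdot\hat d_i=\varepsilon\big(f_i+O(\eta)\big),\qquad f_1=y_1\wedge A_1y_2,\quad f_2=y_2\wedge A_2y_1 . \tag{10}$$

Suppose $f_1=f_2=0$ at unit vectors $y_1,y_2$. Then $A_2y_1$ is parallel to $y_2$ and $A_1y_2$ is parallel to $y_1$. So $y_1\wedge A_1A_2y_1=0$, contrary to (7). Thus $|f_1|+|f_2|$ has a positive minimum on the torus $\|y_1\|=\|y_2\|=1$. For small $\eta$, (10) shows that $\hat{\mathbf d}\ne0$ on $\mathcal K$. Hence $\mathcal K$ is a trap.

*Step 4: the local maximizer and part (a).* Take $\Lambda$ so large that $\Lambda\varphi>4C$ on $\partial\mathcal K$. Let $\mathbf s^0$ maximize $H$ over $\mathcal K$. Comparing it in (9) with a point where $\varphi=0$ gives $\Lambda\varphi\le2C$ at $\mathbf s^0$. So $\mathbf s^0$ is interior and is a local maximizer of $H$. Also by (9),

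$$W(\mathbf s^0)\ge W_0-3C\varepsilon>\max_{\partial\mathcal K}W . \tag{11}$$

No two of the $a_i$ are at distance exactly $2\delta$, so the neighborhoods $\bar B_i$ are constant on $\mathcal K$. Let $\Delta_i=\beta_i\hat d_i$ be given by (4), so that $\nabla_iW\cdot\Delta_i=K_i\|\Delta_i\|^2$. Recall the ascent inequality $f(x+y)\ge f(x)+\nabla f(x)\cdot y-\frac K2\|y\|^2$, valid when $\nabla f$ is $K$-Lipschitz on the segment [15]. Applying it to each $H_j$ and summing yields

$$W(\mathbf s+t\Delta)\ge W(\mathbf s)+\Big(t-\frac{t^2}2\Big)\sum_iK_i\|\Delta_i\|^2\ge W(\mathbf s)$$

for $t\in[0,1]$, as long as the segment stays in $\mathcal K$. By (11), the polygonal path through the iterates can never reach $\partial\mathcal K$. This proves (a).

*Step 5: part (b).* We first introduce angles that the confining force does not change. For $i=1,2$, each nonzero orbit of $\dot z=(L_iL_i^T)^{-1}z$ crosses the ellipse $\|y_i\|=1$ once, transversally. Let $\vartheta_i(z)$ be the argument of $y_i$ at the crossing of the orbit through $z$.

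The gradient of $\vartheta_i$ is orthogonal to this flow, so $\nabla\vartheta_i=\lambda_it_i$, with $\lambda_i=\|t_i\|^{-2}$ on the ellipse. For small $\eta$, the factor $\lambda_i$ lies between two positive constants on $\mathcal K$, and $y_i=(\cos\vartheta_i,\sin\vartheta_i)+O(\eta)$. From now on, evaluate $f_1,f_2$ at these unit vectors, so that they are functions of $(\vartheta_1,\vartheta_2)$. Estimate (10) remains valid. For small $\bar\beta$, one update changes $\vartheta_i$ by

$$\beta_i\lambda_i\big(f_i+O(\eta)\big). \tag{12}$$

At a point of the torus where $f_1=0$, we have $y_1=\pm A_1y_2/\|A_1y_2\|$. With the same sign,

$$\frac{\partial f_1}{\partial\vartheta_2}=\pm\frac{\det A_1}{\|A_1y_2\|},\qquad f_2=\pm\frac{y_2\wedge A_2A_1y_2}{\|A_1y_2\|}.$$

Since $A_1y\wedge A_1w=\det A_1\,(y\wedge w)$, the product of these two numbers is $y_1\wedge A_1A_2y_1$, which is positive by (7). For small $\mu$, it follows that $f_2\,\partial f_1/\partial\vartheta_2$ has a fixed positive lower bound on $\{|f_1|\le2\mu\}$. By (12), an update from this set changes $f_1$ by at least

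$$c_1\beta_2-c_2(\mu+\eta+\bar\beta)(\beta_1+\beta_2),\qquad c_1>0 .$$

This is nonnegative when $\beta_2\ge\theta\beta_1$ and $\mu,\eta,\bar\beta$ are small. An update from $\{f_1>2\mu\}$ changes $f_1$ by less than $\mu$. Hence the condition $f_1\ge\mu$ is preserved.

It remains to check this condition at $\mathbf s^0$. Rotating $y_2$ about the origin, with the other agents fixed, keeps the configuration in $\mathcal K$. Since $\hat d_2=\nabla_2H$, (10) shows that the derivative of $H$ along this rotation is $\varepsilon^2(y_2\wedge A_2y_1+O(\eta))$. Along the rotation, therefore,

$$H=\text{const}+\varepsilon^2\big(y_2\cdot A_2y_1+O(\eta)\big).$$

Maximality of $\mathbf s^0$ forces $y_2=A_2y_1/\|A_2y_1\|+O(\sqrt\eta)$. By (7), for small $\mu$ and $\eta$,

$$f_1=\frac{y_1\wedge A_1A_2y_1}{\|A_2y_1\|}+O(\sqrt\eta)\ge\mu\qquad\text{at }\mathbf s^0 .$$

So $f_1\ge\mu$ throughout the run, and (10) gives $t_1\cdot\hat d_1\ge\varepsilon\mu/2$ at every step. ∎

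### D. Characterization of safe modes

The following lemma is the standard argument for weighted potential games [6].

**Lemma 5.** Suppose there are a bounded function $\Pi(\mathbf s)$ and constants $c_i>0$ such that $\hat H_i-c_i\Pi$ does not depend on $s_i$, for each $i$. Then there is no trap. If, in addition, $\nabla\Pi$ is $K_\Pi$-Lipschitz along the segments of a run (3) with $0<\underline\beta\le\beta_{i,k}\le1/(c_iK_\Pi)$, then

$$\sum_k\|\hat{\mathbf d}_k\|^2\le\frac{2\max_ic_i}{\underline\beta}\,(\sup\Pi-\inf\Pi). \tag{13}$$

*Proof:* Near a trap, $\nabla_i\Pi=\hat d_i/c_i$ is continuous, so $\Pi$ is $C^1$. At a maximizer of $\Pi$ over the trap, some $\hat d_i$ is nonzero. A small step by that agent stays in the trap and increases $\Pi$, which is a contradiction.

For (13), the ascent inequality shows that each update increases $\Pi$ by at least $\sum_i\beta_{i,k}\|\hat d_{i,k}\|^2/(2c_i)$. Summing over $k$ gives the bound. ∎

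**Theorem 2.** Let $U$ be a mode.

(a) $U$ is CBS-safe if and only if there are functions $G,h$ such that

$$U(p,\Phi)=G\big(1-(1-p)\Phi\big)-G(1-\Phi)+h(p)\qquad\text{on } I\times\mathcal S. \tag{14}$$

(b) $U$ is DBS-safe if and only if there are a constant $c>0$ and a function $h$ such that

$$U(p,\Phi)=c\,p\,\Phi+h(p)\qquad\text{on } I\times\mathcal S. \tag{15}$$

In both safe cases Lemma 5 applies. In case (b) it applies even if the agents use different modes of the form (15).

*Proof: Sufficiency.* For (14), take $c_i=1$ and

$$\Pi=\int R\,\Big[G(P)-G(0)+\sum_{j:\,x\in V_j}h(p_j)\Big]dx .$$

Adding the agents one at a time writes the bracket as a sum of at most $N$ values of $U$, so it is bounded and measurable. For modes $U^j=c_jp\Phi+h_j(p)$, which include the normal mode, take

$$\Pi=H+\sum_jc_j^{-1}\int_{V_j}R\,h_j(p_j)\,dx .$$

In both cases $\hat H_i-c_i\Pi$ is independent of $s_i$.

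*Necessity in (b).* By Theorem 1, identity (5) holds with $U^1=U$ and $U^2=p\Phi$ for every $N$. Taking $b=1$ shows that $c$ does not depend on $N$. The identity says that $U(p_1,\Phi)-cp_1\Phi$ is unchanged when $\Phi\in\mathcal S$ is multiplied by $1-p_2$. Induction from $\Phi=1$ gives (15).

*Necessity in (a).* Now (5) holds with $U^1=U^2=U$ for all $b\in\mathcal S$. Taking $p_1=p_2$ and using Lemma 1 gives $c=1$.

The variable $\ell=-\ln(1-p)$ ranges over an interval $\mathcal L=[\ell_-,\ell_+)$ with $0<\ell_-<\ell_+\le\infty$. Put $w(\ell,t)=U(1-e^{-\ell},e^{-t})$ and

$$\pi_n(\ell_1,\dots,\ell_n)=\sum_{k=1}^nw(\ell_k,\ \ell_1+\dots+\ell_{k-1}),\qquad \pi_0=0.$$

Identity (5) says that $\pi_n$ is invariant under adjacent transpositions. Hence it is symmetric.

The terms with $k\ge3$ depend on $\ell_1,\ell_2$ only through their sum. So $(\partial_1-\partial_2)\pi_n=\chi(\ell_1,\ell_2)$, with the same function $\chi$ for all $n\ge2$. By symmetry, $(\partial_i-\partial_j)\pi_n=\chi(\ell_i,\ell_j)$. The case $n=3$ gives

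$$\chi(\ell_1,\ell_2)=\chi(\ell_1,\ell_3)-\chi(\ell_2,\ell_3).$$

Fix $\ell_3$ and let $h$ be a primitive of $\chi(\cdot,\ell_3)$. All partial derivatives of $\pi_n-\sum_kh(\ell_k)$ are then equal on the convex set $\mathcal L^n$. This function therefore has the form $g_n(\ell_1+\dots+\ell_n)$. Subtracting $\pi_n$ from $\pi_{n+1}$ yields

$$w(\ell,t)=g_{n+1}(t+\ell)-g_n(t)+h(\ell),\qquad \ell\in\mathcal L,\ t\in n\mathcal L,\ n\ge0. \tag{16}$$

It remains to join the $g_n$ into one function. The interval $O_n=n\mathcal L\cap(n+1)\mathcal L$ is nonempty exactly when $n\ge n_0$, for some $n_0\ge1$. On it, set $D_n=g_{n+1}-g_n$. Applying (16) with both $n$ and $n+1$ gives

$$D_{n+1}(t+\ell)=D_n(t),\qquad t\in O_n,\ \ell\in\mathcal L .$$

Any two sufficiently close points $t,t'\in O_n$ satisfy $t+\ell=t'+\ell'$ for some $\ell,\ell'\in\mathcal L$. So each $D_n$ is constant, and all have the same value $D$.

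Replace $g_n$ by $g_n-nD$ and $h$ by $h+D$. This preserves (16) and makes consecutive $g_n$ agree on their common domain. For each $t$, the integers $n$ with $t\in n\mathcal L$ are consecutive. Hence all $g_n$ are restrictions of a single function, and (16) becomes (14) in the original variables. ∎

### E. Discussion

*1) The earlier convergence claim.* Theorem 1(a) contradicts the conclusion of [1, Theorem 2]. The last step of that proof passes from $\sum_k\Psi_{i,k}\|\hat d_{i,k}\|^2<\infty$ to $\hat d_{i,k}\to0$. This does not follow, because the coefficients $\Psi_{i,k}$ are only assumed positive and may tend to zero.

The hypotheses of that theorem do not exclude our example. For $N=2$ the communication graph is complete, and the global Lipschitz condition can be met by smoothly cutting off the $H_i$ away from $\mathcal K$. Step 4 shows what rule (4) does achieve: it ascends $W$, which measures the events detected by exactly one agent.

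*2) The step size condition in Theorem 1(b).* Some lower bound on the relative step size of agent 2 is needed. If all other agents stand still, agent 1 performs ordinary gradient ascent on $\hat H_1$.

*3) Scope.* The traps are worst-case constructions. They are small compared with the sensing range, and they use the jump $p_\delta>0$ together with a finely structured density. We make no claim about uniform densities, steps larger than $\bar\beta$, or signed rules other than (4). Arc-Boosting depends on the past trajectory, so it is not a mode and is not covered. On the positive side, (13) uses a Lipschitz hypothesis, as does [1]. It controls each period of fixed modes and does not bound the number of mode switches.

## IV. Application to boosting function families

### A. Existing families

**Corollary 1.** For every $\kappa,\gamma>0$, each of $\Phi$-Boosting, $P$-Boosting and V-Boosting has a two-agent trap in the CBS and a two-agent trap in the DBS. Table I shows when a different arc weight, subject to Assumption 1, can remove all traps.

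**Table I.** Safety of the families (2)

| Family | CBS, as published | CBS, best arc weight | DBS, any arc weight |
|---|---|---|---|
| $\Phi$-Boosting | trap | trap | trap |
| V-Boosting, $\gamma\ne1$ | trap | trap | trap |
| V-Boosting, $\gamma=1$ | trap | safe | trap |
| $P$-Boosting | trap | safe | trap |

*Proof:* By Theorem 1, a two-agent trap exists whenever (5) fails at $b=1$. Differentiating (5) in $p_1$ and $p_2$ gives

$$U^1_{p\Phi}(p_1,1-p_2)=c\,U^2_{p\Phi}(p_2,1-p_1).$$

So $U_{p\Phi}(p_1,1-p_2)$ must be constant for the DBS, and symmetric in $p_1,p_2$ for the CBS. By (1), it does not depend on $\alpha_3$. For $\Phi$-, V- and $P$-Boosting it equals, respectively,

$$\kappa(1+\gamma)(1-p_2)^\gamma,\qquad \kappa(1+\gamma)(1-p_2)^\gamma(1-p_1),\qquad \kappa P^{-\gamma}+\kappa\gamma(1-P)P^{-\gamma-1},$$

where $P=1-(1-p_1)(1-p_2)$. None is constant. The first is never symmetric, and the second is symmetric only for $\gamma=1$.

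For the last two rows in the CBS, put $p_2=p_\delta$ in (5) and differentiate in $p_1$. With $\alpha_3=1$, this requires

$$U_p(p,1)-U_p(p,1-p_\delta)=p_\delta\qquad\text{on } I.$$

For V-Boosting, the left side is a nonzero multiple of $1-p$. For $P$-Boosting, it extends to an analytic function on $(0,1)$ that is unbounded at $0$. Neither is constant on $I$.

In these two rows, however, $\alpha_1$ is a function of $P$ alone. Choose a smooth, increasing, concave $G$ on $[0,1]$ with $G'=\alpha_1$ on $[p_\delta,1]$, and set

$$U=G(P)-G(1-\Phi). \tag{17}$$

Then $U_p=\Phi G'(P)$, so the interior weight is unchanged. Concavity gives $U_\Phi\ge pG'(P)>0$ and $U_{p\Phi}\ge G'(P)>0$, and $U(p_\delta,1)=G(p_\delta)-G(0)>0$. Thus Assumption 1 holds, and $U$ is CBS-safe by Theorem 2. ∎

**Remark 1.** Neighbor-Boosting [2] adds to $d_i$ a central pair force of magnitude $\kappa\|s_i-s_j\|^{-\gamma}$. It is not a mode, but it also has a two-agent trap in the DBS. Let agent 1 boost, with $0<\|a_1-a_2\|<\delta$. The extra force is a smooth gradient in $s_1$, and $J_1=J_2+F$ for a fixed matrix $F\ne0$. Use two bumps as in Lemma 2, and adjust their relative mass so that $J_2$ is invertible and not a multiple of $F$. Then scale $R^0$ up until $\det J_1\det J_2>0$. Lemma 3 and the proof of Theorem 1 now apply, with the pair force included in $\hat d_1^{\,0}$ and $M_{1j}$.

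### B. Designing safe boosting functions

*1) Centralized boosting.* Mode (17) repairs $P$-Boosting by changing only the boundary weights. Every moving boundary of $V_i$ should carry the weight $R[G(P)-G(1-\Phi_i)]$ in place of $Rp_i\Phi_i$.

*2) Distributed boosting.* By (15), the DBS-safe modes that leave a lone agent's objective unchanged are exactly

$$U=p\,\big[1-(1+\gamma)(1-\Phi)\big],\qquad\gamma>-1 .$$

This is the tangent to $p\Phi^{1+\gamma}$ at $\Phi=1$, so we call it *tangent $\Phi$-Boosting*. Its boosted gradient is

$$\hat d_i=(1+\gamma)\,d_i-\gamma\,d_i^{\rm solo},$$

where $d_i^{\rm solo}$ is the gradient that agent $i$ would have without neighbors. For $\gamma>0$, points that are sufficiently well covered by the neighbors become repulsive. At an equilibrium of the normal dynamics, $\hat d_i\ne0$ exactly when $d_i^{\rm solo}\ne0$. Each agent may use its own $\gamma$, and no additional communication is needed.

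*3) Reacting neighbors.* The restriction (15) arises because normal agents keep their usual gradients. If $\mathcal B$ is the set of boosting agents, let every agent instead follow

$$d_i+\sum_{j\in\mathcal B\cap\bar B_i}\nabla_i(\hat H_j-H_j).$$

This is the $i$th gradient of $H+\sum_{j\in\mathcal B}(\hat H_j-H_j)$, so the proof of Lemma 5 applies for arbitrary modes. A lone boosting agent still follows its original boosted gradient. Its neighbors need only exchange cross-gradients of the kind that rule (4) already uses.

## V. Conclusion

Whether a boosting stage can be trapped is decided by the reciprocity identity (5). When it fails, two agents can be kept away from equilibrium forever, even without obstacles and starting from a local optimum. Solving the identity gives the safe classes (14) and (15). The published $P$-, $\Phi$- and V-Boosting families belong to neither, but they have safe replacements. It remains open whether traps occur with a uniform event density, and how well tangent $\Phi$-Boosting escapes local optima in practice.
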